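# A POLYNOMIAL APPROXIMATION SCHEME FOR UNIFORM PROCESSORS: EVERY JOB ON TIME TO WITHIN A FRACTION OF ITS OWN LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each fixed $\varepsilon>0$, we give a polynomial-time algorithm that schedules independent jobs on any number of machines of arbitrary speeds so that every job finishes by the optimal makespan plus $\varepsilon$ times *its own* running time. Earlier approximation schemes bound the error by a fraction of the optimal makespan, or of the longest job in the whole instance. The algorithm rests on a dual approximation procedure that packs bins of different sizes, overfilling each by at most $\varepsilon$ times the largest piece placed in it. Unless $P=NP$, "largest" cannot be replaced by "smallest" for any $\varepsilon<1/2$, even for two identical bins. For two bins this threshold is exact.

**Key words.** scheduling, approximation algorithms, dual approximation, bin packing

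**1. Introduction.** Consider $n$ independent jobs with processing requirements $p_1,\dots,p_n$ and $m$ machines with speeds $s_1,\dots,s_m$. If job $j$ is given to machine $i$, it runs there without interruption for $p_j/s_i$ time units. Let OPT be the earliest time by which all jobs can be completed. Computing OPT is the problem $Q\|C_{\max}$, which is strongly $NP$-hard [GJ]. We must therefore expect an efficient algorithm to let some jobs run past OPT. This paper asks how much of a job has to be left undone at that moment.

One answer is classical. On identical machines, the list scheduling rule of Graham [Gr] starts every job by time OPT, so no job is late by more than its own length. The rounding method of Lenstra, Shmoys, and Tardos [LST] achieves this even on unrelated machines.

Approximation schemes make the error arbitrarily small, but they measure it on a coarser scale. Hochbaum and Shmoys obtained an error of $\varepsilon\cdot\mathrm{OPT}$, first for identical machines [HS1] and then for uniform machines [HS2]. Much later work has improved the running time (e.g., [J], [JKV], [BBJMS]). Buchem, Rohwedder, Vredeveld, and Wiese [BRVW] reduced the excess load to $\varepsilon p_{\max}$, where $p_{\max}=\max_jp_j$, when the machines have a bounded number of distinct target loads. Jansen, Ohnesorge, and Schumacher [JOS] recently gave additive schemes that are fixed-parameter tractable in the accuracy and the number of distinct speeds.

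Neither kind of bound says much about an individual job. Suppose that the machines are identical, one job has length OPT, and all others are far shorter. Both bounds then permit many jobs to be still waiting to start at time OPT.

We show that the factor 1 in the classical guarantee can be replaced by any fixed $\varepsilon>0$. For any number of machines and any speeds, we find in polynomial time a schedule in which *every job has received at least a $1-\varepsilon$ fraction of its processing by time* OPT. For $\varepsilon<1$, such a schedule has makespan at most $\mathrm{OPT}/(1-\varepsilon)$, and no machine has excess load above $\varepsilon p_{\max}$. As far as we know, the guarantee is new even for identical machines. The algorithm is not practical, since the degree of the polynomial is exponential in a power of $1/\varepsilon$.

In our schedules, the excess load of a machine is a small fraction of its longest job. We also prove that two natural ways of asking for more are $NP$-hard. One is to use the machine's shortest job instead, with any fraction below $1/2$. The other is to let the fraction decrease as a fixed power of the number of jobs on the machine.

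**2. From scheduling to trimmed packings.** We use the dual approximation approach of [HS1], [HS2]. A deadline $T$ turns machine $i$ into a bin of size $Ts_i$, and the jobs into pieces to be packed. When discussing packings, we write $s_i$ for the bin size itself.

For a set $B$ of pieces, let $p(B)$ be its total size, and let $\max(B)$ and $\min(B)$ be the sizes of its largest and smallest pieces. All three are 0 if $B$ is empty. A *packing* is a partition of the pieces into sets $B_1,\dots,B_m$. As in [HS2], it is *truly feasible* if $p(B_i)\le s_i$ for all $i$. The relaxation used in [HS2] is $p(B_i)\le(1+\varepsilon)s_i$. We call a packing *$\varepsilon$-trimmed* if

$$p(B_i)\le s_i+\varepsilon\max(B_i)\qquad\text{for all } i.$$

Such a packing becomes truly feasible when an $\varepsilon$ fraction is cut from a single piece in each bin. An *$\varepsilon$-trimmed decision procedure* either returns an $\varepsilon$-trimmed packing or correctly reports that there is no truly feasible packing. We assume throughout that $0<\varepsilon\le1$ and that the data are rational.

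THEOREM 1. *Given a polynomial-time $\varepsilon$-trimmed decision procedure, one can find in polynomial time a schedule in which each job $j$, run on machine $i$, finishes by time $\mathrm{OPT}+\varepsilon p_j/s_i$.*

*Proof.* Scale the requirements to integers with sum $P$. Then $\mathrm{OPT}=k^*/s_{i^*}$ for some machine $i^*$ and some integer $1\le k^*\le P$. For each machine $i$, bisect over the deadlines $k/s_i$, $k=0,\dots,P$. Maintain a lower end that is known to be infeasible and an upper end for which the procedure has returned a packing. The values $0$ and $P$ serve initially. Stop when the two ends are consecutive.

For $i=i^*$ the lower end is less than $k^*$, so the upper end is at most $k^*$. Hence the smallest deadline $T$ for which we obtain a packing satisfies $T\le\mathrm{OPT}$. On each machine $i$, run a longest job $j$ last. It finishes by $T+\varepsilon p_j/s_i$, and all earlier jobs finish by $T$. ∎

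**3. A procedure for pieces of comparable size.** In this section we solve the subproblem that will correspond to one arc of a layered graph. Fix rational numbers $0<\beta\le1$, $H\ge0$, and $\gamma=1/d$, where $d\ge2$ is an integer. Here a *constant* is a number that depends only on these three.

An instance of the *stage problem* consists of pieces with sizes in $[\beta,1]$, bins $0,1,\dots,N$ with arbitrary sizes $s_i\ge0$, and $N$ further items called *heads*, with sizes in $[0,H]$. A solution gives exactly one head to each of the bins $1,\dots,N$, and distributes the pieces among all $N+1$ bins. Bin 0, which gets no head, is the *pool*. The *load* of a bin is the total size of its head and its pieces. A solution is *exact* if no load exceeds the bin size. Whenever an exact solution exists, we will find a solution with loads at most $s_i+6\gamma$.

We begin with an outline. A bin may contain very many pieces, so we cannot afford to round their sizes. Following [BRVW], we group the pieces into classes and look for a fractional solution in which every bin has an integer number of pieces from each class. The difficulty is to find these integers when all bin sizes are different. We show that all but a bounded part of each bin can be cut into bundles, and that all the bundles can be given nearly the same volume $\mu$. A bin is then described by its size modulo $\mu$ and a bounded amount of further data. Bins with equal residues are still not interchangeable, because a bin with many bundles can accumulate small deviations from $\mu$ that a bin with few bundles cannot. However, it is enough to know roughly how the descriptions are spread over small and large bins, and this information can be enumerated.

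First lower each $s_i$, if necessary, to $H$ plus the number of pieces. Exact solutions remain exact. Any exact solution can now be padded with polynomially many dummy pieces of size 1 until each load exceeds $s_i-1$. We try every possible number of dummies, and delete them at the end. Thus we may assume that there is a *reference solution* with loads in $(s_i-1,s_i]$. Let $\nu\ge2$ be a polynomially bounded integer that is at least the number of pieces, the number of bins, and every $s_i$.

For $c=1,\dots,d$, *class* $c$ consists of the pieces with sizes in $((c-1)\gamma,c\gamma]$. When objects are divided fractionally, the *count* of a share is the sum of the fractions in it. Its *volume* is the same sum weighted by the sizes of the objects.

The first lemma is the one-sided form of [BRVW, Lemma 11]. We include their local search argument for completeness.

LEMMA 1. *Suppose that we are given a fractional division of the pieces in which bin $i$ gets volume at most $t_i$ and an integer count from each class. Then we can find in polynomial time an integral assignment in which bin $i$ gets volume at most $t_i+\gamma$.*

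*Proof.* Start with any integral assignment having the same class counts. Call bin $i$ *heavy* if its volume exceeds $t_i+\gamma$, and *light* if its volume is at most $t_i$. Draw an arc $i\to i'$ if some piece in $i$ is larger than a piece of the same class in $i'$. Let $\mathrm{dist}(i)$ be the distance from the set of heavy bins to $i$, or $N+1$ if $i$ is unreachable.

The reachable bins hold the smallest pieces of every class, so their total volume is at most what it was in the fractional division. Hence, if there is a heavy bin, some light bin $i'$ is reachable. Take an arc $i\to i'$ with $\mathrm{dist}(i')=\mathrm{dist}(i)+1$, and swap two pieces that witness it. No bin becomes heavy.

A new arc either goes from $i'$ to $i$ or to an old successor of $i$, or enters $i$ from an old predecessor of $i'$. So no distance decreases. If the pieces are numbered by increasing size, then $\sum_j j\cdot\mathrm{dist}(\text{bin of }j)$ increases with every swap. This sum is at most $\nu^3$. ∎

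The next lemma evens out the average sizes in the bins without changing any volume. Its proof adapts the pairwise transfers used by Huntington [Hu] for the apportionment of seats.

LEMMA 2. *Let objects with sizes in $[a,b]$, $a>0$, be assigned to bins, and let $v_i$ be the volume in bin $i$. There are a number $\mu\in[a,b]$ and a fractional division in which bin $i$ has volume $v_i$ and an integer count $y_i$ with $|v_i-\mu y_i|\le\mu$.*

*Proof.* Ignore the empty bins. Among all fractional divisions with volumes $v_i$ and integer counts $y_i$, choose one that minimizes $\sum_iv_i^2/y_i$. Suppose that there are bins $i,i'$ with $y_{i'}\ge2$ and

$$\frac{v_i}{y_i+1}>\frac{v_{i'}}{y_{i'}-1}.$$

Then $i\ne i'$, and both quotients lie between the present averages $v_{i'}/y_{i'}$ and $v_i/y_i$. The contents of the two bins can therefore be blended into two shares with counts $y_i+1$ and $y_{i'}-1$ and volumes $v_i$ and $v_{i'}$. This changes the sum by

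$$\frac{v_{i'}^2}{y_{i'}(y_{i'}-1)}-\frac{v_i^2}{y_i(y_i+1)}<\Big(\frac{v_{i'}}{y_{i'}-1}\Big)^2-\Big(\frac{v_i}{y_i+1}\Big)^2<0,$$

a contradiction. Now let $\mu$ be the largest of $a$ and the numbers $v_i/(y_i+1)$. Then $\mu\le b$, and $(y_i-1)\mu\le v_i\le(y_i+1)\mu$ for every $i$. ∎

Define the constants $Q=5d^2$, $A=\lceil2Q^d/\beta\rceil$, and $R=AQ$.

LEMMA 3. *There are integers $a_1,\dots,a_d\in[1,A]$, a multiple $\mu$ of $1/(Q\nu)$ with $1/2\le\mu\le Q^d+1$, and a fractional division of the pieces into cores $C_0,\dots,C_N$ and bundles, with the following properties.*

(1) *Each core has an integer count less than $R$ in each class.*

(2) *Each bundle lies within one class $c$, has count $a_c$, and has volume within $\gamma^2$ of $\mu$.*

(3) *The bundles can be divided fractionally so that bin $i$ gets an integer count $k_i$ of bundles, with volume $\mu k_i+u_i$, where $|u_i|\le Q^d+1$. Together with $C_i$ and its reference head, they give bin $i$ its reference load.*

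*Proof.* Apply Lemma 2 to each class $c$ of the reference solution. We obtain $\mu_c\in[\beta,1]$ and counts $y_{ic}$. By Dirichlet's theorem on simultaneous approximation, there are an integer $1\le L\le Q^d$ and integers $a_c$ with $|L/\mu_c-a_c|\le1/Q$ for all $c$. Then $1\le a_c\le A$ and $|a_c\mu_c-L|\le1/Q$.

Whenever $y_{ic}\ge R$, cut $\lfloor y_{ic}/a_c\rfloor$ bundles from the class $c$ contents of bin $i$, each an $a_c/y_{ic}$ fraction of these contents. Whatever remains in bin $i$ is the core $C_i$, which satisfies (1). The volume of a bundle of class $c$ differs from $a_c\mu_c$ by at most $a_c/R\le1/Q$. It therefore differs from $L$ by at most $2/Q$.

Now apply Lemma 2 a second time, with the bundles of all classes as the objects. This gives counts $k_i\le\nu$ and a number $\mu'$ within $2/Q$ of $L$. Round $\mu'$ to the nearest multiple $\mu$ of $1/(Q\nu)$. Every bundle has volume within $5/Q=\gamma^2$ of $\mu$, and $|u_i|\le\mu'+1/Q\le Q^d+1$. No step has changed a load. ∎

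To move bundles between bins, we use a version of the majorization criterion of Hardy, Littlewood, and Pólya [HLP]. Write $x^+=\max\{x,0\}$.

LEMMA 4. *Let $W$ objects have sizes $b_1,\dots,b_W$ in a closed bounded interval $Z$, and let the $k_i$ be nonnegative integers with sum $W$. There is a fractional division that gives each bin $i$ count $k_i$ and volume at most $t_i$ if and only if*

$$\sum_i(zk_i-t_i)^+\le\sum_j(z-b_j)^+\qquad\text{for all }z\in Z.$$

*Proof.* If bin $i$ gets the fraction $x_{ij}$ of object $j$, then $(zk_i-t_i)^+\le\sum_jx_{ij}(z-b_j)^+$. Summing over $i$ proves necessity.

If there is no such division, then by separation there are weights $\omega_i\ge0$ with $\sum_i\omega_i(v_i-t_i)>0$ for the volumes $v_i$ of every division with counts $k_i$. Order the bins by decreasing weight, and fill them in this order with the objects in increasing order of size. The weight vector is a nonnegative combination of indicators of initial segments. So some initial segment $S$ has $\sum_{i\in S}(v_i-t_i)>0$. Choose $z\in Z$ that is at least the size of every object placed in $S$ and at most the size of every other object. Then

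$$\sum_j(z-b_j)^+=\sum_{i\in S}(zk_i-v_i)<\sum_{i\in S}(zk_i-t_i),$$

and the condition fails. ∎

We now describe each bin by a bounded amount of data. Write $s_i=\mu\bar k_i+\rho_i$, where $\bar k_i$ is an integer and $0\le\rho_i<\mu$. Let $\kappa_i=\bar k_i-k_i$. The volume $\mu k_i+u_i$ lies between $s_i-(H+dR+1)$ and $s_i$, and so

$$|\kappa_i|\le K:=\lceil2(H+dR+Q^d+3)\rceil .$$

The *group* of a bin $i\ge1$ is the pair $(\min\{\bar k_i,K\},\lfloor\rho_i/\gamma\rfloor)$. The pool forms a group by itself. The *reference label* $\sigma(i)$ of bin $i$ lists

- its group;
- the number $\lfloor h/\gamma\rfloor$, where $h$ is the size of its head (0 for the pool);
- the class counts of $C_i$;
- the number $\kappa_i$;
- the number $\gamma\lceil u_i/\gamma\rceil$.

Each entry has a constant range, so there is a constant number of possible labels. We write $\kappa(\ell)$ and $u(\ell)$ for the last two entries of a label $\ell$. A *labeling* gives each bin a label whose first entry is the group of that bin.

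Let $U=Q^d+K+2$ and $\xi=\gamma/(3U)$. The *rank* of bin $i$ is 0 if $\bar k_i=0$, and is $1+\lfloor\log_{1+\xi}\bar k_i\rfloor$ otherwise. There are $O(\log\nu)$ ranks. Groups and ranks can be computed once $\mu$ is known. We say that a labeling $\sigma'$ *imitates* $\sigma$ if the following hold for every label $\ell$.

(a) The two labelings use $\ell$ equally often.

(b) For every $\tau$, among the bins of rank at most $\tau$, $\sigma'$ uses $\ell$ at most $1+\xi$ times as often as $\sigma$ does. The same holds among the bins of rank at least $\tau$.

LEMMA 5. *Given $\mu$, we can construct in polynomial time a list of labelings, one of which imitates $\sigma$.*

*Proof.* The enumeration is of the kind used by Chekuri and Khanna [CK]. The *record* of a labeling gives, for each label, its total number of uses and the two sequences of counts in (b). Each positive term of these sequences is rounded up to a power of $1+\xi$. Such a sequence is monotone, has $O(\log\nu)$ terms, and takes values in a set of $O(\log\nu)$ numbers. There are $2^{O(\log\nu)}$ such sequences, and hence polynomially many records.

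For each record, build a network in which every bin supplies one unit of flow. A bin of rank $\tau$ may send its unit to the node $(\ell,\tau)$ for any label $\ell$ of its group. The nodes $(\ell,0),(\ell,1),\dots$ form a path to the sink. In an integral flow, the arc leaving $(\ell,\tau)$ carries the number of bins of rank at most $\tau$ that choose $\ell$.

Fix the flow on the last arc of each path to the recorded total. Treating the recorded terms as upper limits on the counts in (b) then gives upper and lower bounds on the arcs of the path. Round these bounds inward to integers. If the network has a feasible flow, list the labeling given by an integral one. For the record of $\sigma$ the network is feasible, and every integral feasible flow imitates $\sigma$. ∎

LEMMA 6. *Let $\sigma'$ imitate $\sigma$, and assign the heads in any way that agrees with $\sigma'$. Put $k_i'=\bar k_i-\kappa(\sigma'(i))$. Then the cores can be permuted, and the bundles divided fractionally, so that bin $i$ has a core with the class counts in $\sigma'(i)$, a count $k_i'$ of bundles, and load at most $s_i+4\gamma$.*

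*Proof.* By (a), there is a permutation $\pi$ with $\sigma'(i)=\sigma(\pi(i))$. It preserves groups, and in particular fixes the pool. Give bin $i$ the core $C_{\pi(i)}$. We have $\sum_ik_i'=\sum_ik_i$. Also $k_i'\ge0$, since either $\bar k_i\ge K$, or else $\bar k_i=\bar k_{\pi(i)}$ and $k_i'=k_{\pi(i)}$.

We claim that bin $i$ can be given $k_i'$ bundles of volume at most $\mu k_i'+u(\sigma'(i))+\gamma$. We use Lemma 4 with $Z=[\mu-1,\mu+1]$. Fix $z=\mu+\lambda$ with $|\lambda|\le1$. Put $e(\ell)=u(\ell)+\lambda\kappa(\ell)$, so that $|e(\ell)|\le U-1$. The counts $k_i$ and the bounds $\mu k_i+u(\sigma(i))$ are achievable by Lemma 3, so they satisfy the condition of Lemma 4. It therefore suffices to prove

$$\sum_i\big(\lambda\bar k_i-e(\sigma'(i))-\gamma\big)^+\le\sum_i\big(\lambda\bar k_i-e(\sigma(i))\big)^+ .$$

Let $f_\ell(k)=(\min\{\lambda k,U\}-e(\ell))^+$. Subtract $\sum_i(\lambda\bar k_i-U)^+$ from both sides. Since $e(\ell)+\gamma\le U$, the inequality becomes

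$$\sum_i\big(f_{\sigma'(i)}(\bar k_i)-\gamma\big)^+\le\sum_if_{\sigma(i)}(\bar k_i).\tag{3.1}$$

On $k\ge0$, the function $f_\ell$ is monotone, takes values in $[0,2U]$, has Lipschitz constant $|\lambda|$, and is constant where $|\lambda|k\ge U$. Hence $f_\ell(\bar k_i)$ varies by at most $\xi U$ over the bins of one rank. Let $g_\ell(i)$ be its minimum over the bins with the same rank as $i$. Then

$$f_\ell(\bar k_i)-\gamma\le g_\ell(i)-2\xi U\le(1-\xi)g_\ell(i)\le g_\ell(i)/(1+\xi).$$

As a function of the rank, $g_\ell$ is nonnegative and monotone. It is thus a nonnegative combination of indicators of the sets of bins that appear in (b). It follows that

$$\sum_ig_{\sigma'(i)}(i)\le(1+\xi)\sum_ig_{\sigma(i)}(i)\le(1+\xi)\sum_if_{\sigma(i)}(\bar k_i).$$

The last two displays give (3.1), and with it the claim.

Finally, compare the new load of bin $i$ with the reference load of bin $\pi(i)$. The cores are the same, and the heads differ by at most $\gamma$. The volume of the bundles is greater by at most $\mu(\bar k_i-\bar k_{\pi(i)})+2\gamma$. So the new load is at most

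$$s_{\pi(i)}+\mu(\bar k_i-\bar k_{\pi(i)})+3\gamma=s_i+\rho_{\pi(i)}-\rho_i+3\gamma\le s_i+4\gamma.\qquad∎$$

We can now describe the procedure *stage-pack*. It tries every number of dummies, every $\mu$ and $a_1,\dots,a_d$ in the ranges of Lemma 3, and every labeling $\sigma'$ in the list of Lemma 5. Let $r_{ic}$ be the core counts in $\sigma'(i)$, and let $n_c$ be the number of pieces in class $c$. A trial is abandoned unless every $(n_c-\sum_ir_{ic})/a_c$ is an integer and the heads can be assigned in agreement with $\sigma'$. Let $h_i$ be the size of the head so assigned to bin $i$, with $h_0=0$. By linear programming, we look for nonnegative $x_{ij}$, $x'_{ij}$, $w_{ic}$ such that, for all $i$, $j$, and $c$,

$$\sum_i(x_{ij}+x'_{ij})=1,\qquad h_i+\sum_jp_j(x_{ij}+x'_{ij})\le s_i+4\gamma,\qquad\sum_cw_{ic}=k_i',$$

$$\sum_{j\in c}x_{ij}=r_{ic},\qquad\sum_{j\in c}x'_{ij}=a_cw_{ic},\qquad\Big|\sum_{j\in c}p_jx'_{ij}-\mu w_{ic}\Big|\le\gamma^2w_{ic}.$$

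Here $x$ describes the cores, $x'$ describes the bundles, and $w_{ic}$ is the count of class $c$ bundles in bin $i$. If an exact solution exists, then Lemmas 3, 5, and 6 show that some trial has a feasible system. If no trial does, the procedure fails.

Suppose that some system has a solution. The matrix $(w_{ic})$ has integer row and column sums. By a flow computation, round each entry up or down to an integer $w'_{ic}$ while preserving these sums. A bin with $w'_{ic}<w_{ic}$ releases the fraction $1-w'_{ic}/w_{ic}$ of its class $c$ share in $x'$. The material released from class $c$ is mixed, and handed to the bins with $w'_{ic}>w_{ic}$ in proportion to $w'_{ic}-w_{ic}$.

Every unit of $w$ that changes hands has volume within $\gamma^2$ of $\mu$. Each bin gains as many units as it loses, so its load changes by at most $d\gamma^2=\gamma$. Its class counts are now the integers $r_{ic}+a_cw'_{ic}$. Lemma 1 then gives an integral solution at the cost of one more $\gamma$. We have proved the following.

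THEOREM 2. *For fixed $\beta$, $H$, and $\gamma$, the procedure stage-pack runs in polynomial time. Any solution that it returns has loads at most $s_i+6\gamma$, and it returns a solution whenever an exact one exists.*

**4. An $\varepsilon$-trimmed decision procedure for arbitrary piece and bin sizes.** We now remove the restriction on the piece sizes. From [HS2] we take the plan of a layered graph that visits the bins in decreasing order of size and keeps account of the room left for much smaller pieces. As there, these pieces are added greedily.

Two new obstacles arise. First, the precision required in a bin depends on the pieces that it receives, and not on its size. We will show that the bins can nevertheless be given levels that decrease with their sizes. Second, two consecutive stages may compete for pieces whose exact sizes matter to both. We will place the boundaries so that each bin of the later stage needs only a bounded number of these pieces.

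Let $s_1\ge\dots\ge s_m$, and put $\delta=1/\lceil5/\varepsilon\rceil$ and $M=2/\delta^4$. Scale the instance so that the largest piece has size 1. The pieces of size at most $\delta/n$ are *dust*. They are set aside until the very end, and "piece" will mean one of the others.

LEMMA 7. *If there is a truly feasible packing, then there are a packing whose nonempty bins are $1,\dots,m'$ and levels $1\ge q_1\ge\dots\ge q_{m'}$ with the following properties. In each bin $i\le m'$, one largest piece, of size $\alpha_i$, is designated as the anchor, and*

(1) $\delta q_i\le\alpha_i\le q_i\le s_i$;

(2) $p(B_i)\le s_i+\delta\alpha_i$;

(3) *every piece of the instance with size in $(q_i,s_i]$ is the anchor of some bin.*

*Proof.* Start with a truly feasible packing, and treat the bins in order. When bin $i$ is reached, the earlier bins have anchors, and bins $i,\dots,m$ are not overfilled. Let $q_i$ be the largest size, not exceeding $s_i$, of a piece that is not yet an anchor. If there is no such piece, then bins $i,\dots,m$ are empty and we stop. This definition gives (3), and it makes the levels nonincreasing.

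If bin $i$ contains a piece of size at least $\delta q_i$, make a largest piece in it the anchor. Otherwise, take a piece of size $q_i$ that is not an anchor from its bin $i'$, and make it the anchor of bin $i$. In return, move the old pieces of bin $i$ to bin $i'$, one at a time, stopping before their total would exceed $q_i$. Either all of them move, or more than $(1-\delta)q_i$ in total moves. In both cases bin $i$ satisfies (1) and (2).

The load of bin $i'$ does not increase. If $i'<i$, the pieces it receives are smaller than $\delta q_i\le\delta q_{i'}\le\alpha_{i'}$, so its anchor is still a largest piece. ∎

Fix such a packing. Call a power $\theta$ of $\delta^2$ *quiet* if each bin with $q_i\le\theta/\delta^2$ contains at most $M$ pieces larger than $\theta$. Clearly 1 is quiet.

LEMMA 8. *If $\theta$ is not quiet, then $\delta^2\theta$ is quiet.*

*Proof.* Some bin with $q_i\le\theta/\delta^2$ contains two pieces larger than $\theta$. So there is a piece that is not an anchor and has size $x\in(\theta,\theta/\delta^2]$. Consider any bin $i'$ with $q_{i'}\le\theta$. By (3), $s_{i'}<x$. By (1) and (2), $p(B_{i'})\le2s_{i'}<2\theta/\delta^2=M\delta^2\theta$. Hence this bin contains fewer than $M$ pieces larger than $\delta^2\theta$. ∎

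A *cut sequence* is a sequence $1=\theta_1>\theta_2>\dots>\theta_{r+1}$ in which each ratio $\theta_{b+1}/\theta_b$ is $\delta^2$ or $\delta^4$, and which ends with its first term that is at most $\delta^3/n$. Since $r=O(\log n)$, there are polynomially many cut sequences, and we try them all. If there is a truly feasible packing, then by Lemma 8 one of them has only quiet terms. For a given sequence, *block* $b$ is the range of sizes $(\theta_{b+1},\theta_b]$, for $b=1,\dots,r$. Block 0 is empty.

Divide each interval $(\delta^{k+1},\delta^k]$ into *subintervals* of length $\delta^{k+2}/M$, open on the left. A *configuration* $\mathbf x$ for stage $b$ is a multiset of at most $M$ subintervals of blocks $b-1$ and $b$, at least one of which lies above $\theta_{b+1}/\delta$. For fixed $\varepsilon$, each stage has a constant number of configurations.

The *size* $h(\mathbf x)$ is the sum of the upper endpoints of the subintervals in $\mathbf x$, less $2\delta$ times the largest of these endpoints. An upper endpoint is at most $1+\delta/M$ times any size in its subinterval. So if a set $X$ of pieces matches $\mathbf x$, then

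$$p(X)-3\delta\max(X)\le h(\mathbf x)\le p(X)-\delta\max(X).\tag{4.1}$$

The graph has layers $1,\dots,r+1$. A node of layer $b$ is a pair $(i,Y)$, where $i\ge0$ is an integer and $Y$ is a multiset of configurations for stage $b$ with $i+|Y|\le m$. It indicates that stage $b$ consists of the bins $i+1,\dots,i+|Y|$ and that $Y$ describes their heads. In the first layer we require $i=0$, and in the last we require $Y=\emptyset$. The number of nodes is polynomial.

There is an arc from $(i,Y)$ in layer $b$ to $(i+|Y|,Y')$ in layer $b+1$ if each subinterval of block $b$ contains at least as many pieces as $Y$ and $Y'$ together call for. In each subinterval, that many of the largest pieces are *reserved*. The set $P$ of the other pieces in block $b$ is the set of *loose* pieces of the arc.

Given a number $V\ge0$, the arc defines an instance of the stage problem. It has the pieces $P$, the bins $i+1,\dots,i+|Y|$, a pool of size $V$, and one head of size $h(\mathbf x)$ for each $\mathbf x\in Y$. After dividing all sizes by $\theta_b$, we can apply *stage-pack* with $\beta=\delta^4$, $H=M/\delta^4$, and $\gamma=\delta^4/6$. In the original units, it overfills each bin by at most $\delta^4\theta_b\le\theta_{b+1}$. The arc is *open for* $V$ if *stage-pack* returns a solution and the number

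$$V'=V+\sum_{t=i+1}^{i+|Y|}s_t-\sum_{\mathbf x\in Y}h(\mathbf x)-p(P)\tag{4.2}$$

is nonnegative.

We assign *values* to nodes one layer at a time. Each node of the first layer has value 0. For any other node, consider the entering arcs whose tails have values and which are open for those values. The value of the node is the largest $V'$ that such an arc gives. If there is no such arc, the node has no value.

LEMMA 9. *If there is a truly feasible packing, then for some cut sequence a node of the last layer has a value.*

*Proof.* Take the packing of Lemma 7 and a cut sequence with quiet terms. Let stage $b$ consist of the bins with $\theta_{b+1}/\delta^2<q_i\le\theta_b/\delta^2$. The levels are nonincreasing and exceed $\delta/n$. So the stages partition $1,\dots,m'$ into consecutive, possibly empty, ranges.

A bin of stage $b$ contains no piece from a block before $b-1$, and its anchor is larger than $\theta_{b+1}/\delta$. Define its head to be its anchor together with all its pieces from block $b-1$. If it has pieces from block $b-1$, then the anchor is one of them, and there are at most $M$ of them because $\theta_b$ is quiet. Otherwise the head is the anchor alone, which lies in block $b$. Either way, the head matches a configuration $\mathbf x_i$ for stage $b$. These configurations determine a path through the layers. Let $P_b$ be the set of loose pieces of its $b$th arc.

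By Lemma 7(2) and (4.1), $h(\mathbf x_i)$ plus the total size of the pieces of bin $i$ outside its head is at most $s_i$. Within each subinterval, replace the pieces outside heads, in order of size, by the loose pieces. The loose pieces are equally many and are the smallest in the subinterval, so these inequalities are preserved. All of $P_b$ lies in bins of stages at most $b$.

Let $V_b^*$ be the total size of the bins in stages before $b$, less the sizes $h(\mathbf x_i)$ of their heads, less $p(P_1\cup\dots\cup P_{b-1})$. Summing the inequalities over these bins shows that $V_b^*\ge0$. For $b\le r$, it also shows that $V_b^*$ is at least the total size of the pieces of $P_b$ that lie in these bins. Put those pieces in the pool. We see that the instance of the $b$th arc has an exact solution for every $V\ge V_b^*$.

The numbers $V_b^*$ satisfy the recurrence (4.2), with $V_1^*=0$. By Theorem 2 and induction, the $b$th node of the path has a value of at least $V_b^*$, for $b=1,\dots,r+1$. ∎

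LEMMA 10. *If a node of the last layer has a value, then we can construct in polynomial time a $5\delta$-trimmed packing of the whole instance, including the dust.*

*Proof.* Trace back the arcs that gave this value. We obtain a path with values $V_1=0,V_2,\dots,V_{r+1}$, and a solution of the stage problem on each arc. Give each bin the head prescribed by the solution for its stage, built from reserved pieces. This uses each reserved piece once. Bins that belong to no stage stay empty. The *nominal load* of a bin is the size $h(\mathbf x)$ of its head plus the total size of the loose pieces it has received.

For $b=1,\dots,r$ in turn, give the bins of stage $b$ the loose pieces prescribed by the $b$th solution. Then take the pieces in its pool one at a time, and put each in a bin of an earlier stage whose nominal load is less than its size.

Such a bin always exists. By (4.2), just before stage $b$ the sizes of the earlier bins exceed their nominal loads by $V_b$ in total. When piece $j$ is taken from the pool, the pool pieces already placed have total size at most $V_b+\theta_{b+1}-p_j$, which is less than $V_b$.

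A bin $i$ of stage $b$ has nominal load at most $s_i+\theta_{b+1}$ after its own stage. Later it receives only pieces of size at most $\theta_{b+1}$, and only while its nominal load is below $s_i$. So this bound persists. Its head contains a piece larger than $\theta_{b+1}/\delta$. By (4.1),

$$p(B_i)\le s_i+\theta_{b+1}+3\delta\max(B_i)\le s_i+4\delta\max(B_i).$$

Finally, the dust has total size at most $\delta$. We add all of it to a bin that contains a piece of size 1. ∎

Let *trim-pack* be the procedure that computes the values for every cut sequence and applies Lemma 10 if it can. If it cannot, it reports that there is no truly feasible packing, which is correct by Lemma 9. It makes polynomially many calls to *stage-pack*, on numbers of polynomial length. The number of configurations, the number of labels, and $1/\xi$ are all at most exponential in a power of $1/\varepsilon$, and hence so is the degree of the polynomial. Since $5\delta\le\varepsilon$, we have our main result.

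THEOREM 3. *For every fixed $\varepsilon>0$, trim-pack is a deterministic polynomial-time $\varepsilon$-trimmed decision procedure for arbitrary piece sizes and any number of bins of arbitrary sizes.*

Combining this with Theorem 1 gives the scheduling statement.

COROLLARY 1. *For every fixed $\varepsilon>0$, there is a polynomial-time algorithm for $Q\|C_{\max}$ that completes each job $j$ by time $\mathrm{OPT}+\varepsilon p_j/s_i$, where $i$ is the machine on which it runs $j$.*

**5. Two tighter relaxations.** It is natural to ask whether the overflow could be charged to the smallest piece in the bin. For a constant $c\ge0$, consider the requirement

$$p(B_i)\le s_i+c\min(B_i)\qquad\text{for all }i.\tag{5.1}$$

A decision procedure for (5.1) must return such a packing or correctly report that there is no truly feasible one. The usual greedy rule gives a positive result.

LEMMA 11. *If $\sum_jp_j\le\sum_is_i$, then a packing that satisfies (5.1) with $c=1-1/m$ can be found in polynomial time.*

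*Proof.* Take the pieces in decreasing order of size, and put each in a bin where the size minus the load is greatest. When piece $j$ is placed, these differences sum to at least $p_j$, so the greatest is at least $p_j/m$. The last piece placed in a bin is a smallest one. ∎

For two bins this gives $c=1/2$, and we now show that no smaller constant is attainable.

LEMMA 12. *For each fixed $c<1/2$, it is $NP$-hard to distinguish instances with two identical bins that have a truly feasible packing from those that have no packing satisfying (5.1).*

*Proof.* We reduce from the following $NP$-complete problem [Go]. We are given $3k$ triples from $\{1,\dots,3k\}$, with each element in exactly three triples. We must decide whether some $k$ of the triples cover all the elements.

Choose an integer $D>5$ with $1-4/(D-1)>2c$, and let $E=\sum_{e=1}^{3k}D^{-e}$. For each triple $S$, create a piece of size $1+\sum_{e\in S}D^{-e}$. For each element $e$, create two *fillers* of size $2D^{-e}$. For the moment, let the bins have the unequal sizes $s_1=k+3E$ and $s_2=2k+4E$.

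If there is a cover by $k$ triples, put it in bin 1 with one filler for each element, and put everything else in bin 2. Both bins are exactly full.

Conversely, consider a packing that satisfies (5.1). Bin 1 contains exactly $k$ triples. Otherwise some bin would overflow by at least $1-4E>2c$ while containing a piece of size less than 2.

Let $d_i(e)$ be the number of triples in bin $i$ that contain $e$, plus twice the number of fillers for $e$ in bin $i$. Then $d_1(e)+d_2(e)=7$. Suppose that $e$ is the first element with $(d_1(e),d_2(e))\ne(3,4)$. Then $d_1(e)\ge4$ or $d_2(e)\ge5$. The bin in question contains a filler for $e$, since triples contribute at most 3. Its overflow is at least

$$D^{-e}-4\sum_{e'>e}D^{-e'}\ge D^{-e}\Big(1-\frac4{D-1}\Big)>c\cdot2D^{-e},$$

contrary to (5.1). Hence $d_1(e)=3$ for every $e$. Since this is odd, the $k$ triples in bin 1 cover every element.

To make the bins identical, give both the size $3s_2$, and add two pieces of sizes $3s_2-s_1$ and $2s_2$. A bin containing both would overflow by at least $2s_2-s_1\ge s_2$, which violates (5.1). So the two pieces lie in different bins and leave room $s_1$ and $s_2$. The argument above then applies unchanged. ∎

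One might instead keep the largest piece, and hope that a bin with many pieces can be filled more accurately. For a constant $\eta>0$, consider the requirement

$$p(B_i)\le s_i+\max(B_i)/|B_i|^{\eta}\qquad\text{for all nonempty }B_i.\tag{5.2}$$

LEMMA 13. *For each fixed $\eta>0$, it is $NP$-hard to distinguish instances with identical bins that have a truly feasible packing from those that have no packing satisfying (5.2).*

*Proof.* Deciding whether positive integers $a_1,\dots,a_n$ fit in $m$ bins of integer size $T$ is strongly $NP$-complete [GJ]. Let $D=T+1+\sum_ja_j$, and choose a polynomially bounded integer $k\ge n$ with $k^\eta>2D$. Create pieces of sizes $D+a_j$, and $mk-n$ further pieces of size $D$. Give each bin the size $kD+T$.

A truly feasible packing has at most $k$ pieces in each bin, and hence exactly $k$. So one exists if and only if the original integers fit. Now consider any packing that satisfies (5.2). A bin with fewer than $k$ pieces has load less than $kD$. A bin with at least $k$ pieces overflows by less than 1, and therefore not at all. Thus the packing is truly feasible. ∎

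The three lemmas give the following.

THEOREM 4. *Assume that $P\ne NP$. For two bins, whether identical or not, (5.1) has a polynomial-time decision procedure if and only if $c\ge1/2$. When the number of bins is part of the input, (5.2) has no polynomial-time decision procedure for any fixed $\eta>0$, even for identical bins.*

**6. Conclusions.** The dual approximation approach leaves a choice of how to relax the bin sizes. For uniform machines, we have seen that it suffices to shorten one piece in each bin by an arbitrarily small fixed fraction. This relaxation does not refer to the size of the bin, or to any piece outside it.

Three questions remain open. The first is whether an $\varepsilon$-trimmed decision procedure can run in time $f(1/\varepsilon)$ times a polynomial of fixed degree. The second is to find the best constant in (5.1) for more than two bins. The third concerns the average piece, which lies between the largest piece of Theorem 3 and the smallest piece of Theorem 4. If the overflow could be bounded by $\varepsilon$ times the average, then a machine that runs $k$ jobs would finish within a factor $1+O(\varepsilon/k)$ of the optimal makespan. Our method does not give this, because the exchange in Lemma 7 can greatly increase the largest piece of a bin while hardly changing its average.
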